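# The shape of the path from Lasso to Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the radius of the $\ell^1$-ball varies, the limit of the learning algorithm of De Vito, Umanità and Villa (2011) describes a path between the Lasso and the Tikhonov representations of the regression function. We characterize the uniform limits of these paths, and show that two coefficients can fill a square to precision $\varepsilon$ with only $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ features. We also find the exact worst-case instability of variable selection. Along a path of unit size, a coefficient of magnitude $\varepsilon$ can be switched on or off $(1+o(1))\varepsilon^{-2}$ times, but can reverse its sign only $(1+o(1))\sqrt{\log(1/\varepsilon)/(8\varepsilon)}$ times.

*Keywords:* Elastic net, Regularization path, Variable selection, Quadratic variation

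*MSC:* 62J07, 65J20, 90C31

## 1. Introduction

This paper concerns the representations of a regression function that can be learned by combining an $\ell^1$ constraint with an $\ell^2$ penalty.

Let $f^*$ have a sparse expansion on a dictionary $(\varphi_s)_{s\in\Gamma}$. When the features are linearly dependent, $f^*$ has many coefficient vectors. De Vito et al. (2011) prove that the projected iteration of Umanità and Villa (2010) consistently estimates one of them: the vector $\beta_R^\dagger$ of least $\ell^2$-norm in the $\ell^1$-ball of radius $R$. The smallest admissible radius gives a Lasso solution (Tibshirani (1996)), intermediate radii give elastic-net solutions (Zou and Hastie (2005); De Mol et al. (2009)), and large radii give the Tikhonov solution. These vectors all make the same predictions, and the authors propose varying $R$ to identify different features of $f^*$. We ask what can be seen by doing so. *Which curves can $R\mapsto\beta_R^\dagger$ describe, and how often can its verdict on a given feature change?*

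Continuity and monotonicity properties of related paths are studied in Jin et al. (2009) and Bungert and Burger (2019). Regularization paths can have exponentially many linear pieces (Gärtner et al. (2012); Mairal and Yu (2012)), but these counts include arbitrarily small changes of the coefficients. Mairal and Yu also approximate the Lasso path to relative duality gap $\varepsilon$ with $O(\varepsilon^{-1/2})$ pieces, with a constant depending on the range of the penalty parameter. The closest geometric results are those of Torralba (1996) and Bolte and Pauwels (2022), who construct convex functions on the plane whose Tikhonov path has infinite length. There the convex function can be chosen freely, whereas here it is the $\ell^1$-norm.

We prove three results. First, the limits of the paths $R\mapsto\beta_R^\dagger$ are characterized by a single inequality. In particular, nonnegative coefficients can follow any curve of finite quadratic variation starting at the origin, including Hilbert's space-filling curve, while the $\ell^1$-norms stay bounded. Second, signs are much more stable than supports, and we determine the worst case for both, with sharp constants and no dependence on the size of the dictionary. Third, space-filling behaviour already occurs in dictionaries of nearly logarithmic size.

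Section 2 fixes the notation. Section 3 states the results and gives the basic construction. Sections 4 to 6 contain the proofs, and Appendix A collects two auxiliary lemmas.

## 2. The model

We use the setting of De Vito et al. (2011). The dictionary is countable, $\sum_s\|\varphi_s(x)\|^2$ is bounded, and the closed affine subspace
$$\mathcal C=\Big\{\beta\in\ell^2(\Gamma):\ f^*(X)=\sum_s\beta_s\varphi_s(X)\ \text{almost surely}\Big\}$$
meets $\ell^1(\Gamma)$. Let $\beta^\dagger$ be its element of least $\ell^2$-norm, and put $R_0=\|\beta^\dagger\|_1$ and $R_\infty=\min_{\mathcal C}\|\beta\|_1$. We assume $R_\infty<R_0<\infty$. For $R\ge R_\infty$ let
$$\beta_R^\dagger=\operatorname{argmin}\{\|\beta\|_2:\ \beta\in\mathcal C,\ \|\beta\|_1\le R\}.$$
Norms without a subscript are Euclidean.

**Remark 1.** Every nonempty affine subspace $\mathcal C\subset\mathbb R^d$ arises from a dictionary of $d$ features. Let $P$ be the orthogonal projection with kernel $\mathcal C-\mathcal C$, let $X$ be uniform on $\{1,\dots,d\}$, and set $\varphi_s(x)=P_{xs}$ and $f^*(x)=(P\beta)_x$ for any $\beta\in\mathcal C$. To construct a model it is therefore enough to specify $\mathcal C$.

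The vectors $\beta_R^\dagger$ are the projections of the origin onto nested convex sets. Hence
$$\|\beta_R^\dagger-\beta_{R'}^\dagger\|^2\le\|\beta_R^\dagger\|^2-\|\beta_{R'}^\dagger\|^2\qquad(R\le R').\tag{1}$$
Since $\beta^\dagger\perp\mathcal C-\mathcal C$, every monotone sequence of radii satisfies
$$\sum_i\|\beta^\dagger_{r_{i+1}}-\beta^\dagger_{r_i}\|^2\le\|\beta^\dagger_{R_\infty}-\beta^\dagger\|^2\le\|\beta^\dagger_{R_\infty}\|^2\le R_0^2.\tag{2}$$

**Definition 1.** A *path* is a map $t\mapsto\beta^\dagger_{r(t)}$, where $r:[0,1]\to[R_\infty,R_0]$ is a decreasing homeomorphism. Its restriction to finitely many coordinates is a *profile*. The *quadratic variation* $V(z)$ of a curve $z$ is defined by $V(z)^2=\sup\sum_i\|z(t_{i+1})-z(t_i)\|^2$, the supremum being over all partitions.

## 3. Shape of the path and stability of selection

The standard inequality (1) turns out to be the only restriction on the shape of a path.

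**Theorem 1.** *Let $x:[0,1]\to\mathbb R^p$ be continuous with $x(0)=0$. The following are equivalent.*

1. *For every $\delta>0$, some model has a path with $\|\beta^\dagger_{r(t)}-(x(t),0)\|\le\delta$ for all $t$.*
2. *For all $t'\le t$,*
$$\|x(t)-x(t')\|^2\le\|x(t)\|^2-\|x(t')\|^2.\tag{3}$$

*If they hold, the dictionaries can be taken finite. If in addition $x$ has nonnegative coordinates, one can require $R_0\le\max_t\|x(t)\|_1+\delta$.*

**Corollary 1.** *A continuous curve $z:[0,1]\to[0,\infty)^q$ with $z(0)=0$ is a uniform limit of profiles of models with bounded $R_0$ if and only if $V(z)<\infty$.*

*Proof.* Necessity follows from (2) and the lower semicontinuity of $V$.

Conversely, we may assume $0<V=V(z)<\infty$. Let $\omega(t)$ be the squared quadratic variation of $z$ on $[0,t]$. For a continuous curve of finite quadratic variation this function is continuous (Friz and Victoir (2010), Proposition 5.8). Put
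$$y(t)=\sqrt{4V^2+2\omega(t)-\|z(t)\|^2}\in[2V,\sqrt6\,V].$$
Let $t'\le t$ and $a=\omega(t)-\omega(t')\le V^2$. Then $\|z(t)-z(t')\|\le\sqrt a$, and
$$|y(t)-y(t')|\le\frac{2a+2V\sqrt a}{4V}\le\sqrt a.$$
The squared norm of $(z,y)$ increases by exactly $2a$, so $(z,y)$ satisfies (3). Since $y\ge2V$, this remains true if the curve is preceded by the segment from $(0,0)$ to $(0,2V)$. Traverse that segment in an arbitrarily short time and apply Theorem 1. □

Hilbert's curve is $\frac12$-Hölder, so Corollary 1 applies to it. Thus two coefficients can fill a square in the limit. By (2), three coefficients cannot fill a cube while $R_0$ stays bounded.

Coefficients that change sign are far more constrained.

**Definition 2.** A feature $s$ *switches* $N$ times at level $\varepsilon$ if there are radii $r_0>\dots>r_N$ in $[R_\infty,R_0]$ at which $(\beta^\dagger_{r_i})_s$ is alternately zero and of modulus at least $\varepsilon$. It *reverses* $N$ times if this coefficient is alternately at least $\varepsilon$ and at most $-\varepsilon$.

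**Theorem 2.** *Fix $D,\Delta>0$. Let $N_{\rm sw}(\varepsilon)$ and $N_{\rm rev}(\varepsilon)$ be the largest numbers of switches and reversals of a feature at level $\varepsilon$, over all models, finite or infinite, with*
$$\|\beta^\dagger_{R_\infty}-\beta^\dagger\|\le D,\qquad R_0-R_\infty\le\Delta.$$
*Then, as $\varepsilon\to0$,*
$$N_{\rm sw}(\varepsilon)=(1+o(1))\frac{D^2}{\varepsilon^2},\qquad N_{\rm rev}(\varepsilon)=(1+o(1))\sqrt{\frac{\Delta\log(1/\varepsilon)}{8\varepsilon}}.$$

**Remark 2.** The condition $R_0\le1$ implies both constraints with $D=\Delta=1$. Under this stronger condition the two orders of growth are unchanged, including the logarithm (see Remark 3).

The dictionaries used for these two theorems are very large. The next result shows that small ones can also fill a square.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1/10)$, some model with $R_0\le C$ and at most*
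$$C\log(1/\varepsilon)\log\log(1/\varepsilon)$$
*features has a two-dimensional profile passing within $\varepsilon$ of every point of a unit square. Any model with such a profile has at least $\log_3(1/\varepsilon)-1$ features.*

By (2), a path with bounded $R_0$ contains $O(\varepsilon^{-2})$ points that are pairwise $\varepsilon$ apart, and Theorem 3 attains this order. We do not know whether the factor $\log\log(1/\varepsilon)$ is needed.

These effects are visible to the learning algorithm. Theorem 1 of De Vito et al. (2011) gives almost sure convergence to $\beta_R^\dagger$ for each $R\ge R_\infty$, and hence simultaneously at the finitely many radii used in each of our examples.

### 3.1. Construction of the dictionaries

The idea is to prescribe a few coordinates and to enforce optimality through long blocks of small equal coordinates. Such a block contributes to the $\ell^1$-norm but is negligible in $\ell^2$.

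**Proposition 1.** *Let $x_0=0$ and $x_1,\dots,x_N\in\mathbb R^p$, and let $r_0,\dots,r_N$ all exceed $\max_j\|x_j\|_1$. For $i\ge1$ let $\tau_i>0$, and let $g_i\in[-1,1]^p$ satisfy $\langle g_i,x_i\rangle=\|x_i\|_1$. Put*
$$G_{ij}=r_j-r_i+\frac{\langle x_i,x_j-x_i\rangle}{\tau_i}-\big(\|x_j\|_1-\langle g_i,x_j\rangle\big),$$
*and assume*
$$0<G_{ij}<r_j-\|x_j\|_1\qquad(i\ge1,\ j\ge0,\ j\ne i).\tag{4}$$
*Then for every $\delta>0$ there is a finite model with $\|\beta^\dagger\|\le\delta$, $R_0\le r_0+\delta$, and*
$$\beta^\dagger_{r_i}=(x_i,w_i),\qquad\|w_i\|\le\delta,\qquad r_i\in[R_\infty,R_0]\qquad(i\ge1).$$
*If $\|x_N\|=\max_j\|x_j\|$, then $R_\infty=r_N$.*

*Proof.* Put $m_j=r_j-\|x_j\|_1$, and take disjoint finite sets $I_0,\dots,I_N$ of new indices. Let $w_j$ equal $m_j/|I_j|$ on $I_j$ and zero elsewhere. Then $b_j=(x_j,w_j)$ has $\ell^1$-norm $r_j$, and $\|w_j\|^2=m_j^2/|I_j|$. Let $\mathcal C$ be the affine hull of $b_0,\dots,b_N$.

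For $i\ge1$, extend $g_i$ to a vector $h_i$ equal to $1$ on $I_i$ and to
$$1-\frac{G_{ij}-\|w_i\|^2/\tau_i}{m_j}\qquad\text{on }I_j,\ j\ne i.$$
Take $I_1,\dots,I_N$ so large that $\|w_i\|\le\delta$ and that these numbers lie in $[0,1]$, which (4) allows. Then $h_i$ is a subgradient of $\|\cdot\|_1$ at $b_i$. For $j\ne i$,
$$\langle b_i+\tau_ih_i,\,b_j-b_i\rangle=\langle x_i,x_j-x_i\rangle+\tau_i\big(\langle g_i,x_j\rangle+m_j-G_{ij}-r_i\big)=0.$$
Thus $b_i$ minimizes $2\tau_i\|\beta\|_1+\|\beta\|^2$ on $\mathcal C$. Consequently $b_i=\beta^\dagger_{r_i}$, and comparison with $\beta^\dagger$ gives $r_i\le R_0$.

Now let $|I_0|\to\infty$ with the other blocks fixed, so that $\|\beta^\dagger\|\le\|b_0\|\to0$. Write $\beta^\dagger=\sum_j\alpha_jb_j$ with $\sum_j\alpha_j=1$. Restriction to $I_j$ shows that $\alpha_j\to0$ for $j\ge1$. Hence $R_0\le\sum_j|\alpha_j|r_j\to r_0$.

Finally, suppose that $\|x_N\|$ is maximal. Then $\langle x_N,x_j-x_N\rangle\le0$, so $G_{Nj}>0$ gives $r_N-\langle g_N,x_j\rangle<m_j$ for $j\ne N$. Extend $g_N$ by the value $(r_N-\langle g_N,x_j\rangle)/m_j\in(0,1]$ on each $I_j$. The resulting vector has supremum norm at most one, and its scalar product with every $b_j$ is $r_N$. Therefore $\|\beta\|_1\ge r_N$ on $\mathcal C$. □

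## 4. Proof of Theorem 1

We begin with a discrete version. The use of rapidly varying multipliers to turn ordered data into convex data is classical; see Afriat (1967) and the account of convex interpolation in Bolte and Pauwels (2022).

**Proposition 2.** *Let $x_1,\dots,x_N\in\mathbb R^p$, $N\ge2$, satisfy $\langle x_i,x_j-x_i\rangle\ge0$ for $i<j$. For every $\delta>0$ there are a finite model and radii $R_0>r_1>\dots>r_N=R_\infty$ such that $\|\beta^\dagger\|\le\delta$ and $\beta^\dagger_{r_i}=(x_i,w_i)$ with $\|w_i\|\le\delta$. If the $x_i$ are nonnegative, one can also require*
$$R_0\le\max_i\|x_i\|_1+\delta,\qquad R_0-R_\infty\le\delta.$$

*Proof.* Append to $x_i$ a coordinate $i\eta$, with $\eta>0$ small, which is counted as part of $w_i$ at the end. We may then assume $x_1\ne0$ and
$$\mu:=\min_{1\le i<j\le N}\langle x_i,x_j-x_i\rangle>0.$$
In particular the norms $\|x_i\|$ increase. Put $x_0=0$, $M=\max_{i,j}|\langle x_i,x_j-x_i\rangle|$ and $\theta=\mu/(2\mu+2M)$. For $a,H>0$ define
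$$\tau_i^{-1}=a\theta^i,\qquad r_i=H+\tfrac12\mu a\theta^i.$$
Consider $A_{ij}=r_j-r_i+\tau_i^{-1}\langle x_i,x_j-x_i\rangle$ for $i\ge1$. If $j>i$, then $A_{ij}\ge\mu a\theta^i/2$. If $j<i$, then
$$A_{ij}\ge a\theta^i\Big(\frac\mu{2\theta}-\frac\mu2-M\Big)=\frac{\mu a\theta^i}2.$$
In both cases $A_{ij}\le a(\mu+M)$.

For any admissible $g_i$, condition (4) therefore holds if we take first $a$ and then $H$ large. In the nonnegative case take instead $g_i=(1,\dots,1)$, so that $G_{ij}=A_{ij}$. Then (4) holds with $H$ arbitrarily close to $\max_i\|x_i\|_1$ and $a$ small.

Apply Proposition 1 with an accuracy smaller than $\|x_1\|$ and sufficiently small compared with $\delta$. Then $\beta^\dagger_{r_1}\ne\beta^\dagger$, so $r_1<R_0$. □

*Proof of Theorem 1.* The first statement implies the second by passing to the limit in (1).

Conversely, (3) says that $\langle x(t'),x(t)-x(t')\rangle\ge0$ for $t'\le t$. Choose $0=t_0<\dots<t_N=1$, with $N\ge2$, so that $\|x\|^2$ increases by at most $\delta^2$ on each interval. Apply Proposition 2 to $x(t_1),\dots,x(t_N)$ with accuracy $\eta\le\delta$. Choose $r$ with $r(t_i)=r_i$ for $i\ge1$, and put $b(t)=\beta^\dagger_{r(t)}$.

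We have $\|b(t_i)-(x(t_i),0)\|\le\eta$ for $0\le i\le N$. For small $\eta$, it follows that $\|b\|^2$ increases by at most $4\delta^2$ on each interval. If $t\in[t_{i-1},t_i]$, then (1) gives $\|b(t)-b(t_i)\|\le2\delta$, and (3) gives $\|x(t)-x(t_i)\|\le\delta$. Hence $\|b(t)-(x(t),0)\|\le4\delta$. The bound on $R_0$ is part of Proposition 2. □

## 5. Proof of Theorem 2

**Switches.** Inequality (2) gives $N_{\rm sw}(\varepsilon)\le D^2/\varepsilon^2$.

For the lower bound, let $z_i=\varepsilon$ for odd $i$ and $z_i=0$ for even $i$, and define
$$y_1=\varepsilon,\qquad y_{i+1}=y_i+z_i^2/y_i,\qquad x_i=(z_i,y_i).$$
For $j>i$ we have $\langle x_i,x_j-x_i\rangle\ge-z_i^2+y_i(y_{i+1}-y_i)=0$. The identity $y_{i+1}^2-y_i^2=2z_i^2+z_i^4/y_i^2$ gives first $y_i^2\ge i\varepsilon^2$, and then $y_N^2\le\varepsilon^2(N+2+\log N)$.

Proposition 2 now yields a model with $N-1$ switches and
$$R_0-R_\infty\le\delta,\qquad R_0\le\varepsilon+\varepsilon\sqrt{N+2+\log N}+\delta.$$
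By (2), we can take $N=(1-o(1))D^2/\varepsilon^2$.

**Reversals: upper bound.** Let $\varepsilon<\Delta$. Suppose that the radii $r_0>\dots>r_N$ exhibit $N$ reversals, and put $b_i=\beta^\dagger_{r_i}$. For $1\le i\le N-1$, let $\tau_i>0$ be the multiplier of Lemma 1 in Appendix A, and set
$$u_i=\|b_i-\beta^\dagger\|,\qquad\sigma_i=u_i/\tau_i.$$
Inequality (A.1), applied to a neighbouring point and then to $\beta^\dagger$, gives
$$\langle b_i,b_{i\pm1}-b_i\rangle\ge\tau_i(r_i-r_{i\pm1}+2\varepsilon),\qquad u_i^2\le\tau_i\Delta.\tag{5}$$

We count the steps $i\to i+1$ with $1\le i\le N-2$. Write $d_i=r_i-r_{i+1}$, so that $\sum d_i\le\Delta$. Adding the two inequalities in (5) that belong to one step, we get
$$(\tau_{i+1}-\tau_i)d_i\ge\|b_{i+1}-b_i\|^2\ge4\varepsilon^2.\tag{6}$$
Since $\beta^\dagger\perp\mathcal C-\mathcal C$, we also have $\langle b_i,b_j-b_i\rangle\le u_i(u_j-u_i)$. Hence (5) yields
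$$\sigma_i(u_{i+1}-u_i)\ge d_i+2\varepsilon,\qquad\sigma_{i+1}(u_{i+1}-u_i)\le d_i-2\varepsilon.$$
Consequently
$$4\varepsilon\le(\sigma_i-\sigma_{i+1})(u_{i+1}-u_i)\le\Big(\frac{\sigma_i}{\sigma_{i+1}}-1\Big)d_i.\tag{7}$$
In particular $\tau_i$ and $u_i$ increase, while $\sigma_i$ decreases.

Take square roots, sum, and apply the Cauchy–Schwarz inequality. By (6), at most $\frac12\sqrt{\Delta/\varepsilon}$ steps have $\tau_{i+1}\le\varepsilon$. By (7), at most $\frac12\sqrt{D/\varepsilon}$ steps have $\sigma_i\le1$.

All but two of the remaining steps have $\tau_i>\varepsilon$ and $\sigma_{i+1}>1$. For these, (5) gives $1<\sigma_{i+1}<\sigma_i\le\sqrt{\Delta/\varepsilon}$. The corresponding numbers $l_i=\log(\sigma_i/\sigma_{i+1})$ therefore have sum at most $\ell=\frac12\log(\Delta/\varepsilon)$.

Put $\eta=\varepsilon^{1/4}$. At most $\ell/\eta$ of these steps have $l_i>\eta$. For the others, (7) gives $4\varepsilon\le e^\eta l_id_i$, so by Cauchy–Schwarz their number is at most $\sqrt{e^\eta\ell\Delta/(4\varepsilon)}$. Altogether,
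$$N\le\sqrt{\frac{\Delta\log(\Delta/\varepsilon)}{8\varepsilon}}+O(\varepsilon^{-1/2}).$$

**Reversals: lower bound.** For small $\varepsilon$, now put
$$\ell=\log\frac D{2\sqrt\varepsilon},\qquad c=\frac\Delta{\ell+3},\qquad h=2(1+c)\sqrt{\varepsilon/c},\qquad N=1+\lfloor\ell/h\rfloor.$$
For $1\le i\le N$ let $y_i=\sqrt\varepsilon\,e^{(i-1)h}\le D/2$, and define
$$x_i=((-1)^i\varepsilon,\,y_i),\qquad g_i=((-1)^i,1),\qquad\tau_i=y_i^2/c,\qquad r_i=H-c\log y_i.$$
Let $r_0=r_1+2c$.

For distinct $i,j\ge1$ put $t=(j-i)h$. Using $\varepsilon^2/\tau_i\le c\varepsilon$ and $|t|\ge h$, we find
$$G_{ij}\ge c(e^t-1-t)-\frac{2\varepsilon^2}{\tau_i}-2\varepsilon\ge\frac{ch^2}2\Big(1-\frac h3\Big)-2\varepsilon(1+c).$$
This is positive, because $ch^2/2=2\varepsilon(1+c)^2$ and $h=o(c)$. Also $G_{i0}\ge2c-c(1+\varepsilon)>0$. The upper inequalities in (4) hold for large $H$.

Proposition 1, with small $\delta$, gives a model with $N-1$ reversals and $R_\infty=r_N$. It satisfies
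$$R_0-R_\infty\le c(\ell+2)+\delta\le\Delta,\qquad\|\beta^\dagger_{R_\infty}\|\le\varepsilon+D/2+\delta\le D.$$
Finally, $N\sim\frac12\sqrt{\Delta\ell/\varepsilon}$ and $\ell\sim\frac12\log(1/\varepsilon)$. □

**Remark 3.** In the example for switches $R_0$ is already bounded. For reversals, the following variant has bounded $R_0$ and the same order of growth.

Let $m=\lfloor\log_9(1/(3\varepsilon))\rfloor$ and $q=\lfloor1/(9\sqrt{m\varepsilon})\rfloor$. For $1\le k\le m$ put
$$T_k=9^{-k},\qquad v_k(\tau)=\frac{T_k}{\tau+T_k},\qquad y_k(\tau)=\sqrt{2T_k/m}\,(1-v_k(\tau)).$$
Let $\tau_1<\dots<\tau_{2qm}$ be the points at which some $v_k$ equals $l/(4q)$ for an integer $q\le l<3q$. Those belonging to a given $k$ lie in $(T_k/3,3T_k]$, and these intervals are disjoint. With $\tau_0=0$, the vectors $v(\tau_i)$ are therefore at least $1/(4q)$ apart, and $\tau_1>\varepsilon$.

Take $r_i=3+\|v(\tau_i)\|^2/m$ and, for $i\ge1$, $x_i=((-1)^i\varepsilon,y(\tau_i))$ and $g_i=((-1)^i,1,\dots,1)$. Substitution gives
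$$G_{ij}=\|v(\tau_i)-v(\tau_j)\|^2/m-e_{ij},\qquad0\le e_{ij}\le4\varepsilon.$$
Thus $0<G_{ij}\le1$, while $\|x_j\|_1\le1$, so (4) holds. We obtain a model with $R_0\le5$ and $2qm-1\asymp\sqrt{\log(1/\varepsilon)/\varepsilon}$ reversals. Rescaling $\mathcal C$ gives $R_0\le1$.

## 6. Proof of Theorem 3

We construct a polytope with few inequalities, together with exponentially many nested sections whose images have prescribed points of least norm. Lemma 2 in Appendix A then converts it into a dictionary. Recursive lifted descriptions of this kind go back at least to Ben-Tal and Nemirovski (2001), and the use of widely separated scales is inspired by Allamigeon et al. (2018). Here the scales allow four branches to share a single copy of the preceding construction.

For $1\le j\le n$ and $b\in\{0,1,2,3\}$, let $M_{j,b}$ be an affine isometry of $\mathbb R^p$. Starting from a point $x_\emptyset$, define $x_{bk}=M_{j,b}x_k$ for each word $k$ of length $j-1$. Let $K_{j-1}$ be a polytope containing all $x_k$ with $k$ of length $j-1$. Set
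$$S_\emptyset=\{x_\emptyset\},\qquad S_{bk}=\operatorname{conv}\Big(M_{j,b}S_k\cup\bigcup_{a<b}M_{j,a}K_{j-1}\Big).$$
Given a polytope $Q$ and an affine function $c$, write $Q_t=Q\cap\{c\le t\}$. Linear equations are not counted among the inequalities defining a polytope.

**Proposition 3.** *Suppose that each $K_j$ is defined by at most $q$ inequalities. For every $\delta\in(0,1)$ there are a polytope $Q$ defined by at most $4n(q+3)$ inequalities, affine maps $c:Q\to[1,\infty)$ and $\pi:Q\to\operatorname{conv}\bigcup_aM_{n,a}K_{n-1}$, and numbers $t_k$, such that for every word $k$ of length $n$*
$$x_k\in\pi(Q_{t_k}),\qquad\operatorname{dist}(\pi z,S_k)\le\delta\quad\text{for all }z\in Q_{t_k/\delta}.\tag{8}$$

*Proof.* We prove (8) by induction on the length. For length zero take a single point, with $c=t_\emptyset=1$ and $\pi=x_\emptyset$.

Suppose that $(Q,c,\pi)$ works for length $j-1$, with an accuracy $\delta'$ so small that $\delta'<\delta$ and $\delta'\operatorname{diam}K_{j-1}<\delta^2$. Let $T=\max_Qc$ and $G>1$. Define $Q'$, in the variables $(\alpha_a,v_a,e_a)_{a=0}^3$ and $\zeta$, by
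$$\alpha_a\ge0,\qquad\sum_a\alpha_a=1,\qquad v_a\in\alpha_aK_{j-1},\qquad\alpha_a\le e_a\le T\alpha_a,$$
$$\zeta\in AQ,\qquad A\,\pi(\zeta/A)=\sum_aG^av_a,\qquad A\,c(\zeta/A)=\sum_aG^ae_a,\tag{9}$$
where $A=\sum_aG^a\alpha_a$. These conditions are linear, define a compact set, and add at most $4(q+3)$ inequalities. Put
$$\pi'=\sum_a\alpha_aM_{j,a}(v_a/\alpha_a),\qquad c'=\sum_aG^{2a}e_a,\qquad t_{bk}=G^{2b}t_k,$$
where terms of weight zero are omitted. Both maps are linear, $c'\ge1$, and $\pi'$ has the stated range. Taking $\alpha_b=1$ and a point of $Q_{t_k}$ above $x_k$ shows that $x_{bk}\in\pi'(Q'_{t_{bk}})$.

It remains to prove the second part of (8) for large $G$. If it fails, there are a word $bk$, a sequence $G\to\infty$, and points with $c'\le G^{2b}t_k/\delta$ whose images are at distance more than $\delta$ from $S_{bk}$. Pass to a subsequence along which all $\alpha_a,v_a,e_a$ converge, with limits marked by bars, and $\zeta/A\to z\in Q$.

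For $a>b$ we have $\alpha_a\le e_a\le G^{2(b-a)}t_k/\delta$. Hence $\bar\alpha_a=0$ for $a>b$, and
$$G^{a-b}(\alpha_a,v_a,e_a)\to0\qquad\text{for every }a\ne b.$$
If $\bar\alpha_b=0$, the limiting image belongs to $S_{bk}$. Otherwise its distance from $S_{bk}$ is at most
$$\bar\alpha_b\operatorname{dist}(\bar v_b/\bar\alpha_b,S_k).\tag{10}$$
If $\bar\alpha_b<\delta'/\delta$, then (10) is less than $\delta$, because $x_k\in S_k\cap K_{j-1}$. If $\bar\alpha_b\ge\delta'/\delta$, dividing (9) by $G^b$ and passing to the limit gives
$$\pi z=\bar v_b/\bar\alpha_b,\qquad c(z)=\bar e_b/\bar\alpha_b\le t_k/\delta'.$$
Then (10) is at most $\delta'$ by induction. Each case is a contradiction. □

*Proof of Theorem 3.* Fix integers $n\ge1$ and $m\ge0$, and put $h=2^{-n}$.

*The points.* Hilbert's enumeration of $\{0,\dots,2^j-1\}^2$ (Hilbert (1891)) concatenates the images of the preceding enumeration under the four maps
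$$(u,v)\mapsto(v,u),\quad(u,v+s),\quad(u+s,v+s),\quad(2s-1-v,\,s-1-u),$$
where $s=2^{j-1}$. Two points that are $\nu\ge1$ steps apart have squared distance at most $20\nu$. Indeed, if $i$ is the least integer with $\nu\le4^i$, they lie in equal or adjacent squares of side $2^i$.

Under the embedding $(u,v)\mapsto(e^{\mathrm ihu},e^{\mathrm ihv})\in\mathbb C^2=\mathbb R^4$, the four maps become orthogonal maps $U_{j,0},\dots,U_{j,3}$. Put
$$\gamma_j=200h^2(1+4^{j-m}),\qquad\ell_0=0,\qquad\ell_j=4\ell_{j-1}+3\gamma_j,$$
so that $\ell_n\le200+600\,n4^{-m}$. On $\mathbb R\times\mathbb C^2$ define
$$x_\emptyset=(1+\ell_n,1,1),\qquad M_{j,b}(y,w)=\big(y-b(\ell_{j-1}+\gamma_j),\,U_{j,b}w\big).$$
Write $x_k=(y_k,w_k)$. In lexicographic order, the heights $y_k$ of the words of length $j$ decrease by $\ell_j$ in total, so $y_k\ge1$. Each step lowers the height by at least $200h^2$, and a step that changes the first letter lowers it by $\gamma_j$.

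*The polytopes.* Let $(y^*,w^*)$ be the last point of length $j-1$. Use the coordinates $\rho=y-y^*$ and $\omega_l=w_l\overline{w^*_l}$, $l=1,2$. Define $K_{j-1}$ by
$$0\le\rho\le\ell_{j-1},\qquad|\operatorname{Re}\omega_l|\le1,\qquad|\operatorname{Im}\omega_l|\le1,\qquad1-\operatorname{Re}\omega_l\le\rho/20,$$
$$2\lambda|\operatorname{Im}\omega_l|\le\lambda^2+\rho/10\qquad\text{for }\lambda\in\{h2^j,h2^{j-1},\dots,h2^{j-m}\}.$$
These are $O(m+1)$ inequalities. A point of length $j-1$ has $\omega_l=e^{\mathrm i\phi_l}$ with $\|\phi\|^2\le\rho/10$, so it belongs to $K_{j-1}$.

*The separating inequality.* We claim that
$$y-y_k\ge\max\{0,\ 2-\langle w,w_k\rangle\}\qquad\text{for all }(y,w)\in S_k.\tag{11}$$
This condition is convex, holds at $x_k$, and is preserved when the same $M_{j,b}$ is applied to both points. By induction it suffices to check it for $(y,w)\in K_{j-1}$, with $x_k$ replaced by $(y',w')=M_{j,a}^{-1}x_{bk}$, where $a<b$.

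Let $\nu\ge1$ be the number of steps from the end of branch $a$ to $x_{bk}$. Then $w'_l\overline{w_l^*}=e^{\mathrm i\psi_l}$, where
$$|\psi_l|\le h2^j,\qquad\|\psi\|^2\le20h^2\nu,\qquad y^*-y'\ge200h^2(\nu+4^{j-m}).$$
In particular $y-y'\ge0$. Let $\lambda_l$ be the smallest listed value of $\lambda$ that is at least $|\psi_l|$, so that $\lambda_l^2\le4\psi_l^2+h^24^{j-m}$. The definition of $K_{j-1}$ gives
$$1-\operatorname{Re}(\omega_le^{-\mathrm i\psi_l})\le(1-\operatorname{Re}\omega_l)+\frac{\psi_l^2}2+\lambda_l|\operatorname{Im}\omega_l|\le\frac\rho{10}+\frac52\psi_l^2+\frac12h^24^{j-m}.$$
Summing over $l$,
$$2-\langle w,w'\rangle\le\rho/5+50h^2\nu+h^24^{j-m}\le y-y',$$
which proves (11).

*Conclusion.* Since $y_k\ge1$ and $\|w_k\|^2=2$, inequality (11) implies $\langle x_k,x-x_k\rangle\ge0$ on $S_k$. Apply Proposition 3, and let $\hat x_k$ be the point of least norm in $\pi(Q_{t_k})$. By (8), $\|\hat x_k\|\le\|x_k\|$ and $\langle x_k,\hat x_k-x_k\rangle\ge-\delta\|x_k\|$. Hence $\|\hat x_k-x_k\|^2\le2\delta\|x_k\|$.

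Now apply Lemma 2 with $p=5$ and $B=\ell_n+4$. It gives a model with $O(n(m+1))$ features and $R_0=O(1+n4^{-m})$. Two of its coefficients pass arbitrarily close to all the points
$$(B+\sin hu,\ B+\sin hv),\qquad u,v\in\{0,\dots,2^n-1\}.$$
They therefore pass within $2h$ of every point of $[B,B+\frac12]^2$. Take $n=\lceil\log_2(4/\varepsilon)\rceil$ and $m=\lceil\log_4n\rceil$, and dilate $\mathcal C$ by a factor of two. This proves the first assertion.

By Lemma 1, a path with $d$ features consists of at most $3^d$ segments. The $\varepsilon$-neighbourhood of a planar segment covers an area at most $3\varepsilon$ of a unit square. Thus $3^{d+1}\varepsilon\ge1$, which is the second assertion. □

**Remark 4.** With $m=0$, the model has $O(n)$ features and $R_0=O(n)$. Its path visits $4^n$ points whose mutual distances are at least a constant times $2^{-n}$. So the length of a path with $d$ features can exceed the distance between its endpoints by a factor $2^{\Omega(d)}$. By Lemma 1, (2) and Cauchy–Schwarz, this factor is at most $3^{d/2}$.

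## Appendix A. Auxiliary results

The first lemma records optimality conditions in a form valid for infinite dictionaries. Its last assertion follows the usual argument for the Lasso (Mairal and Yu (2012), Lemma 2).

**Lemma 1.** *For $R\in[R_\infty,R_0]$ we have $\|\beta_R^\dagger\|_1=R$. If $R_\infty<R<R_0$ and $b=\beta_R^\dagger$, there is $\tau>0$ such that every $b'\in\mathcal C\cap\ell^1(\Gamma)$ satisfies*
$$\langle b,b'-b\rangle\ge\tau\Big(R-\|b'\|_1+2\sum_{s:\,b_sb'_s<0}|b'_s|\Big).\tag{A.1}$$
*If $|\Gamma|=d$, the path consists of at most $3^d$ segments.*

*Proof.* If $\|\beta_R^\dagger\|_1<R\le R_0$, a small step towards $\beta^\dagger$ remains feasible and decreases the $\ell^2$-norm. This proves the first assertion.

The function $E(R)=\|\beta_R^\dagger\|^2$ is convex, and $E(R)>E(R_0)$ for $R<R_0$. At an interior radius it therefore has a subgradient $-2\tau<0$. For $\beta\in\mathcal C\cap\ell^1(\Gamma)$,
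$$\|\beta\|^2\ge E(\|\beta\|_1)\ge E(R)-2\tau(\|\beta\|_1-R).$$
Thus $b$ minimizes $2\tau\|\beta\|_1+\|\beta\|^2$ on $\mathcal C$. By dominated convergence, the right derivative of $\|\cdot\|_1$ at $b$ in the direction $b'-b$ is
$$\|b'\|_1-R-2\sum_{b_sb'_s<0}|b'_s|.$$
This gives (A.1).

In finite dimension, optimality means that $b+\tau g\perp\mathcal C-\mathcal C$ for a subgradient $g$ of $\|\cdot\|_1$ at $b$. For two solutions with the same signs, this condition is preserved under convex combinations of $(b,\tau,\tau g)$. Each of the $3^d$ sign patterns therefore occupies an interval of $(R_\infty,R_0)$ on which the path is affine. Continuity on $[R_\infty,R_0]$ follows from (1), since $E$ is convex and lower semicontinuous. □

The second lemma uses the bound of Hoffman (1952): if the $g_i$ are affine and $Q=\{z:g_i(z)\ge0,\ i\le q\}$ is nonempty, there is $C_Q$ such that $\operatorname{dist}(z,Q)\le C_Q\sum_ig_i(z)^-$ for all $z$.

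**Lemma 2.** *Let $Q$ be a nonempty polytope defined by $q$ inequalities, let $c:Q\to\mathbb R$ and $\pi:Q\to\mathbb R^p$ be affine, and let $B>\max_Q\|\pi z\|$. Given finitely many $t\ge\min_Qc$, let $\hat x(t)$ be the point of least norm in $\pi(Q_t)$. For every $\delta>0$ there is a model with $2p+q+1$ features and $R_0\le2pB+\delta$ whose path passes within $\delta$ of each point*
$$(B\mathbf 1+\hat x(t),\ B\mathbf 1-\hat x(t),\ 0).$$

*Proof.* After eliminating the equations, write $Q=\{z\in\mathbb R^k:g_i(z)\ge0,\ i\le q\}$. For $L>0$ put
$$F(z)=\Big(Lg_1(z),\dots,Lg_q(z),\ H+c(z)-L\sum_ig_i(z)\Big),$$
with $H$ so large that $F\ge0$ on $Q$. For $\eta>0$, let $\mathcal C$ be the range of
$$\beta(z)=(B\mathbf 1+\pi z,\ B\mathbf 1-\pi z,\ \eta F(z)).$$
Then $\|\beta(z)\|^2=2pB^2+2\|\pi z\|^2+\eta^2\|F(z)\|^2$. Moreover
$$\|\beta(z)\|_1\ge2pB+\eta\Big(H+c(z)+2L\sum_ig_i(z)^-\Big),$$
with equality on $Q$.

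Fix $t$ and write $\hat x=\hat x(t)$. Let $R=2pB+\eta(H+t)$, choose $z$ with $\beta(z)=\beta_R^\dagger$, and let $z'$ be the point of $Q$ nearest to $z$. Hoffman's bound gives
$$c(z')+(2L/C_Q-\|\nabla c\|)\,\|z-z'\|\le t.$$
Given $\delta'>0$, we can therefore fix $L$, independently of $\eta$ and of the finitely many $t$, so that $z'\in Q_t$ and $\|\pi z-\pi z'\|\le\delta'$. It follows that $\langle\hat x,\pi z-\hat x\rangle\ge-B\delta'$.

Comparison with a point of $Q_t$ above $\hat x$ gives
$$2\|\pi z\|^2+\eta^2\|F(z)\|^2\le2\|\hat x\|^2+\eta^2(H+t)^2.$$
Combining the last two inequalities,
$$2\|\pi z-\hat x\|^2+\eta^2\|F(z)\|^2\le4B\delta'+\eta^2(H+t)^2.$$
The right side is at most $\delta^2$ if first $\delta'$ and then $\eta$ are small.

Finally, write $\beta^\dagger=\beta(z^\dagger)$, and let $z^\circ$ minimize $\|\pi z\|$ on $\mathbb R^k$. Comparison with $\beta(z^\circ)$ gives $\|F(z^\dagger)\|\le\|F(z^\circ)\|$ and, for small $\eta$, $\|\pi z^\dagger\|<B$. Hence $R_0=2pB+O(\eta)$. □
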